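# Testing Conditional Mean Independence in Any Dimension with Proportionally Many Basis Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies tests of $\mathbb E[Y\mid X,Z]=\mathbb E[Y\mid Z]$ that regress $Y$ on $p$ basis functions of $Z$ and apply the martingale difference divergence to the residuals. Lee and Zhang (2026) justified such a test for bounded covariates of fixed dimension, errors independent of the covariates, and $p=o(\sqrt n)$. We change the centering and the bootstrap, and obtain a test with asymptotically exact size under heteroskedasticity, for $X$ of any dimension, and for $p$ up to any fixed fraction of $n$ below one. No bound on the basis functions or the leverages is needed, and undersmoothing is replaced by a product condition. Under the original assumptions, the new statistic is asymptotically a shift of the old one. For balanced sieves with $p/n\to\kappa$, we also find the limit of the original statistic and show that its wild bootstrap is consistent only if $\kappa=0$. The new test keeps root-$n$ power for every $\kappa<1$, while no test based on the residuals alone has such power when $\kappa=1$.

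## 1 Introduction

A basic question in regression is whether some covariates help to predict a response once others have been accounted for. For $Y\in\mathbb R$, $X\in\mathbb R^s$ and $Z\in\mathbb R^q$, this leads to the hypothesis
$$H_0:\quad \mathbb E[Y\mid X,Z]=\mathbb E[Y\mid Z]\quad\text{almost surely}.$$

Classical tests use kernel smoothing (Fan and Li, 1996; Delgado and González-Manteiga, 2001) or series residuals (Li, Hsiao and Zinn, 2003). Recent ones combine machine learning with sample splitting (Lundborg et al., 2024; Zhang et al., 2025; Escanciano, 2026). These methods allow heteroskedasticity, but their theory rests on consistent estimation of the nuisance regressions.

Lee and Zhang (2026), henceforth LZ, apply the martingale difference divergence (MDD) of Shao and Zhang (2014) to the residuals of one least squares fit. Their main result gives the null limit for a growing number $p$ of basis functions, and they prove that a wild bootstrap reproduces it. They assume a fixed law with bounded covariates, errors independent of the covariates, an approximation error $o(n^{-1/2})$, and a growth condition that forces $p=o(\sqrt n)$. They leave heteroskedasticity open.

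This article removes these restrictions together. Theorems 3.1 and 4.2 give the null distribution and a valid bootstrap when the errors are heteroskedastic, $s$ grows at any rate, and $p$ is proportional to $n$. In this range the fitted regression is inconsistent, and the null law may be a weighted chi-square law, a normal law, or a convolution of the two. We know of no earlier test of $H_0$ with asymptotically exact size throughout this range. A new bootstrap is necessary: Theorem 4.1 computes the size distortion of the original one.

Our construction borrows from work on linear models with many regressors. Quadratic forms that annihilate the regressors and have zero diagonal derive from Rao (1970); see also Cattaneo, Jansson and Newey (2018) and Chao, Swanson and Woutersen (2023). Our variance estimates are a truncated version of those of Kline, Saggio and Sølvsten (2020) and Jochmans (2022). Splitting a quadratic form into leading eigenvalues and a normal remainder also appears in Kline et al. (2020), and for two-sample tests in Wang (2026). Product conditions for series estimators go back to Donald and Newey (1994).

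Two results in that literature are closest to ours. Anatolyev and Sølvsten (2023) allow proportionally many regressors, but need an unrestricted linear model with fewer than $n$ parameters. Lim, Wang and Zhang (2026) cover all three types of limit, but require the maximal leverage to vanish. They ask whether resampling can work in the proportional regime, and Theorem 4.3 gives a partial answer, for quadratic forms with well-spread entries. The other main new step is Lemma A.3, which shows that the projected distance matrix has this property in any dimension, whatever the leverages.

Section 2 reviews the LZ test. Sections 3 and 4 present the statistic and the bootstrap, Section 5 treats power, and Section 6 concludes. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

We observe $n\ge4$ i.i.d. copies of $(X,Y,Z)$. Their law, including $s$ and $q$, may change with $n$. Put $W=(X,Z)$, $f(Z)=\mathbb E[Y\mid Z]$, $g(W)=\mathbb E[Y\mid W]$ and $\varepsilon=Y-g(W)$. The letters $Y,f,g,\varepsilon$ also denote the $n$-vectors of sample values. Let $\sigma_i^2=\mathbb E[\varepsilon_i^2\mid W_i]$ and $D=\operatorname{diag}(\sigma_i^2)$. A subscript $Z$ or $W$ on $\mathbb E$ or $\mathbb P$ means conditioning on all the $Z_i$ or all the $W_i$, and $\mathbb P^*$ conditions on the whole sample.

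Let $P$ be the projection onto the span of the intercept and the $p$ basis functions, evaluated at the sample. Set $\Pi=I-P$, $\pi_i=\Pi_{ii}$ and $\widehat e=\Pi Y$. We write $B_i$ for row $i$ of a matrix $B$, $\circ$ for the entrywise product, and $\iota_i$ for the coordinate vectors. Matrices carry the Frobenius inner product. The variables $G_0,G_1,\dots$ are independent standard normals, independent of the data. Positive constants $c,C$ depend only on the constants in the assumptions.

### 2.2 Review of the Sieve MDD Test

There is a map $\Phi$ into a separable Hilbert space with
$$\langle\Phi(w),\Phi(w')\rangle=\|w\|+\|w'\|-\|w-w'\|.$$
Let $A_{ij}=\|W_i-W_j\|$ and $t_i=\sum_j\Pi_{ij}\Phi(W_j)$. The Gram matrix of the $t_i$ is $N=-\Pi A\Pi$. If $\widetilde A$ is the $\mathcal U$-centered version of $A$ (Székely and Rizzo, 2014), the LZ statistic is
$$T_n=-\frac{\widehat e^\top\widetilde A\,\widehat e}{n-3}=\frac n{n-3}\Big\|\frac1{\sqrt n}\sum_iY_it_i\Big\|^2-\frac1{n-3}\sum_id_i\widehat e_i^{\,2},\tag{1}$$
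by their Lemma A.2. The $d_i$ depend only on $A$. For a fixed law with bounded $W$, they are uniformly bounded and $n^{-1}\sum_id_i\to^p\mu_D=\mathbb E\|W_1-W_2\|$. The wild bootstrap statistic $T_n^*$ is (1) recomputed with $Y_i$ replaced by $\widehat e_iG_i$.

LZ impose the following conditions.

- **(B1)** The law is fixed, $W$ is bounded, and $\varepsilon$ is independent of $W$, with variance $\sigma^2>0$ and a finite fourth moment.
- **(B2)** The sieves are deterministic and nested, and $p\to\infty$. The centered orthonormal basis vector has norm at most $\xi_p$, where $\xi_p^2p/n\to0$.
- **(B3)** The sieve approximates $f$ uniformly with error $o(n^{-1/2})$.
- **(B4)** The residual $h_\infty$ of $\Phi(W)$, after $L^2$ projection on the closed span of the sieves, has covariance operator $\Sigma_\infty\neq0$.

Since $\xi_p^2\ge p$, (B2) implies $p=o(\sqrt n)$. Their Theorems 3.2 and 4.2 show that under $H_0$ both $T_n$ and $T_n^*$ converge in law to
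$$\mathcal L_0=\|\mathcal G\|^2-\sigma^2\mu_D,\qquad\mathcal G\sim N(0,\sigma^2\Sigma_\infty).$$
The distribution function of $\mathcal L_0$ is continuous, and strictly increasing on $(-\sigma^2\mu_D,\infty)$. We write $Q_{1-\alpha}$ for its $(1-\alpha)$ quantile and put $c_\infty=\sigma^2(\mu_D-\operatorname{tr}\Sigma_\infty)$.

## 3 Conditional Mean Independence Test

$\mathcal U$-centering is the orthogonal projection onto the symmetric matrices that have zero diagonal and annihilate constants; see Zhang (2026). We require the matrix to annihilate the whole sieve. Let $\mathcal P$ be the orthogonal projection of $\mathbb R^{n\times n}$ onto
$$\mathbb M=\{B:\ B=B^\top,\ BP=0,\ B_{ii}=0\text{ for all }i\},$$
and define
$$M=\mathcal P(-A),\qquad S_n=\frac1n\widehat e^\top M\widehat e=\frac1nY^\top MY.$$
If $H_0$ holds and $f$ lies in the sieve, then $\mathbb E_WS_n=0$ for all variances $\sigma_i^2$.

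Among symmetric matrices with $BP=0$, the orthogonal complement of $\mathbb M$ is $\mathbb D=\operatorname{span}\{\Pi\iota_i\iota_i^\top\Pi:i\le n\}$. These spanning matrices have Gram matrix $\Pi\circ\Pi$. Hence
$$M=N-\Pi\operatorname{diag}(x)\Pi,\qquad x=(\Pi\circ\Pi)^+(N_{11},\dots,N_{nn})^\top,\tag{2}$$
where $+$ is the Moore–Penrose inverse.

To state the assumptions, let $m(Z)=\mathbb E[\Phi(W)\mid Z]$, $h_i=\Phi(W_i)-m(Z_i)$ and $k_{ij}=\langle h_i,h_j\rangle$. Thus $-k_{12}$ is the distance $\|W_1-W_2\|$, doubly centered given $(Z_1,Z_2)$. Let $L$ be the Gram matrix of the residuals $\widetilde m_i=\sum_j\Pi_{ij}m(Z_j)$. Finally, put
$$\bar\pi_i=\max(\pi_i,1/\log n),\qquad\pi_*=\min\{\bar\pi_i:\pi_i>0\}.$$

**Assumption 3.1.** For some constant $C_0>1$:

- **(C1)** $\mathbb E[Y^4\mid W]\le C_0$ and $\operatorname{var}(Y\mid W)\ge1/C_0$ almost surely.
- **(C2)** $\mathbb E\|W\|<\infty$. There are $v_n>0$ and $\nu_n\ge1$ such that, for all $z,z'$ in a set of probability one,
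$$v_n^2/C_0\le\mathbb E[k_{12}^2\mid Z_1=z,Z_2=z']\le v_n^2,\qquad\mathbb E[k_{12}^4\mid Z_1=z,Z_2=z']\le\nu_nv_n^4.$$
- **(C3)** $P$ is a function of $Z_1,\dots,Z_n$, with rank at most $(1-1/C_0)n$.
- **(C4)** With $a_n^2=\|\Pi f\|^2/n$ and $b_n^2=\|L\|_F/(nv_n)$,
$$\gamma_n:=a_n+b_n+\sqrt n\,a_nb_n+\sqrt{\nu_n/n}=o_p(\pi_*^4).$$

Condition (C2) requires $X$ to vary to a comparable extent at each value of $Z$. Its fourth moment bound is of the kind used by Hall (1984). Condition (C3) allows knots at sample quantiles, as in the implementation of LZ, and also allows singular designs and leverages equal to one.

The quantities $a_n$ and $b_n$ are approximation errors and contain no estimation error. Indeed, $\|L\|_F\le\operatorname{tr}L$, so $v_nb_n^2$ is at most the empirical mean squared error of any sieve approximation to $m$. Condition (C4) holds for every design if $\gamma_n\log^4n\to^p0$. It reduces to $\gamma_n\to^p0$ if the nonzero $\pi_i$ stay away from zero.

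The following model satisfies the assumptions in every dimension.

**Proposition 3.1.** *Let $Z$ have any law on $[0,1]^q$, with $q$ fixed. Let $X\mid Z\sim N(\psi(Z),\Gamma)$, where $s$, $\psi$ and $\Gamma$ vary freely with $n$, subject to $1+\operatorname{Lip}(\psi)^2\le C_1\|\Gamma\|_F$. Then (C2) holds with $v_n\asymp\|\Gamma\|_F/\sqrt{\operatorname{tr}\Gamma}$ and $\nu_n\le C$. Moreover, $\|m(z)-m(z')\|^2\le Cv_n\|z-z'\|$.*

In this model, let $f$ lie in a Hölder ball of order $\varsigma>0$. Use piecewise polynomials of degree $\lfloor\varsigma\rfloor$ on a regular grid, with $p\asymp n$ obeying (C3). Then $a_n\le Cn^{-\varsigma/q}$ and $b_n^2\le Cn^{-1/q}$, so (C4) holds whenever $\varsigma>(q-1)/2$. With the same approximation rate, (B2) and (B3) require $\varsigma>q$.

**Theorem 3.1.** *Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $D^{1/2}MD^{1/2}/n$, and let $F_n$ be the distribution function of $\sum_j\lambda_j(G_j^2-1)$ given the covariates. Under $H_0$ and Assumption 3.1,*
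$$\sup_t|\mathbb P_W(S_n\le t)-F_n(t)|\to^p0.$$
*The same conclusion holds under $H_0$ and (B1)–(B4), and in that case $S_n=T_n+c_\infty+o_p(1)$.*

The limit is explicit when the law is fixed and the leverages are nearly equal.

**Assumption 3.2.** Assumption 3.1 and (B1) hold, and $n^{-1}\sum_i|\pi_i-(1-\kappa)|\to^p0$ for some $\kappa\in[0,1)$.

Under this assumption we define $\mathcal L_0$ and $c_\infty$ with $\Sigma_\infty=\mathbb E[h_1\otimes h_1]$, which is the operator of LZ for a complete basis. Every sieve with $p=o(n)$ meets the balance condition with $\kappa=0$.

For an example with $\kappa=1/j$, $j\ge2$, take $Z$ uniform on $[0,1]$, an independent Rademacher $X$, a Lipschitz $f$, and errors as in (B1). Use the indicators of blocks of $j$ consecutive order statistics of $Z$. Then $1/2\le|k_{12}|\le1$ and $a_n^2+b_n^2=O(1/n)$.

**Theorem 3.2.** *Under $H_0$ and Assumption 3.2,*
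$$T_n\to^D(1-\kappa)\mathcal L_0,\qquad S_n\to^D(1-\kappa)(\mathcal L_0+c_\infty).$$

## 4 Bootstrap-based Test

Residual bootstraps can fail when $p/n$ does not vanish (Bickel and Freedman, 1983). For the LZ test, the failure can be computed.

**Theorem 4.1.** *Under $H_0$ and Assumption 3.2, the conditional law of $T_n^*$ converges in probability to that of $(1-\kappa)^2\mathcal L_0$. The rejection probability of the LZ test therefore tends to*
$$\mathbb P\{\mathcal L_0>(1-\kappa)Q_{1-\alpha}\}.$$

The wild bootstrap is thus consistent if and only if $\kappa=0$. For $\kappa>0$ it over-rejects at every level with $Q_{1-\alpha}>0$, which agrees with the pattern LZ report for their largest sieves.

We replace it by the following procedure. If $M=0$, do not reject. Otherwise put
$$\bar M=M/\|M\|_F,\qquad\rho^2=\sum_{i,j}\bar M_{ij}^2\min(1,n\bar M_{ij}^2),\qquad J=\lceil\rho^{-1/2}\rceil.$$
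The number $\rho\le1$ is small when the entries of $M$ are well spread. Lemma A.2 shows that $J\le n$.

1. Compute $\widehat\sigma_i^2=(Y_i-\bar Y)\widehat e_i/\bar\pi_i$, which may be negative. Set $\widehat D=\operatorname{diag}(\widehat\sigma_i^2)$ and $\widehat V=\max\{0,\,n^{-2}\sum_{i,j}M_{ij}^2\widehat\sigma_i^2\widehat\sigma_j^2\}$.
2. Find the $J$ eigenvalues $\vartheta_j$ of $M/n$ that are largest in absolute value, with orthonormal eigenvectors $o_j$. Let $R$ have columns $|\vartheta_j|^{1/2}o_j$, and let $\Lambda=\operatorname{diag}(\operatorname{sign}\vartheta_j)$.
3. Let $\widehat\Omega$ be the positive semidefinite part of $R^\top\widehat DR$. Compute the eigenvalues $\widetilde\lambda_j$ of $\widehat\Omega^{1/2}\Lambda\widehat\Omega^{1/2}$.
4. Set $\widehat\lambda_j=\operatorname{sign}(\widetilde\lambda_j)(|\widetilde\lambda_j|-\ell)_+$, where $\ell\ge0$ is the smallest value for which $\|\widehat\lambda\|^2\le\widehat V$.
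5. Reject if $S_n$ exceeds the conditional $(1-\alpha)$ quantile $\widehat Q_{1-\alpha}$ of
$$S_n^*=\sum_{j\le J}\widehat\lambda_j(G_j^2-1)+\{2(\widehat V-\|\widehat\lambda\|^2)\}^{1/2}G_0.$$

**Theorem 4.2.** *Suppose $H_0$ holds, together with either Assumption 3.1 or (B1)–(B4). Then*
$$\sup_t|\mathbb P^*(S_n^*\le t)-\mathbb P_W(S_n\le t)|\to^p0\qquad\text{and}\qquad\mathbb P(S_n>\widehat Q_{1-\alpha})\to\alpha.$$

Theorems 3.1 and 4.2 rest on a finite-sample bound. Let $w_i=\|\bar M_i\|^2$, and define
$$\beta_1=|g^\top\bar Mg|+\|\bar Mg\|,\qquad\beta_2^2=\sum_iw_i(\Pi g)_i^2,$$
$$\omega=\sum_{i:\,\pi_i<1/\log n}w_i,\qquad\mathcal E=\omega+\frac{\sqrt\rho+\beta_2}{\pi_*^2}.$$

**Theorem 4.3.** *Assume only (C1). Let $M$ be any nonzero element of $\mathbb M$, where $P$ and $M$ are functions of the covariates. Then, almost surely:*

*(i) $\sup_t|\mathbb P_W(S_n\le t)-F_n(t)|\le C(\rho^{1/16}+\beta_1^{2/5})$;*

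*(ii) $\sup_t|\mathbb P^*(S_n^*\le t)-F_n(t)|\le C\mathcal E^{1/56}$ with $\mathbb P_W$-probability at least $1-C\mathcal E^{1/2}$;*

*(iii) $|\mathbb P_W(S_n>\widehat Q_{1-\alpha})-\alpha|\le C(\mathcal E^{1/56}+\beta_1^{2/5})$.*

**Remark 4.1.** The exponents are not optimized. If $H_0$ holds and $f$ lies in the sieve, then $\beta_1=\beta_2=0$ and $\mathcal E$ can be computed from the covariates. The theorem can therefore be applied to sieves that do not approximate $m$, such as additive ones.

## 5 Asymptotic Power under Alternatives

Write $\Delta_n=g-f$ and $c_n=\operatorname{ess\,sup}|\Delta_n|$, which is bounded by (C1). Define
$$\mu_i=\mathbb E_Z[\Delta_n(W_i)h_i],\qquad\theta_n=\Big\|\frac1n\sum_i\pi_i\mu_i\Big\|^2,\qquad\bar\theta_n=\frac1n\sum_i\|\mu_i\|^2.$$
Since $\|\mathbb E\mu_1\|^2=\mathrm{MDD}^2(\Delta_n\mid W)$, the quantity $\theta_n$ is a squared MDD in which each observation is weighted by its residual degrees of freedom.

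**Theorem 5.1.** *Under Assumption 3.1,*
$$S_n=n\theta_n+O_p\{v_n+(nv_n\bar\theta_n)^{1/2}\}.$$
*If also $\bar\theta_n=O_p(\theta_n)$ and $n\theta_n/\{v_n(1+c_n\log^3n)^{1/2}\}\to^p\infty$, then the power tends to one.*

The null law $F_n$ has standard deviation of order $v_n$. So when $\bar\theta_n=O_p(\theta_n)$ and $c_n=O(\log^{-3}n)$, the test is consistent, in any dimension, as soon as the signal $n\theta_n$ dominates this standard deviation.

Next consider the local alternatives
$$H_{1,n}:\quad Y=f(Z)+\tau n^{-1/2}\Delta(W)+\varepsilon,$$
where $f$ and the law of $(W,\varepsilon)$ are fixed, $\Delta$ is bounded, and $\mathbb E[\Delta\mid Z]=0$. Let $m_\Delta=\mathbb E[\Delta(W)\Phi(W)]$, and let $\mathcal L_\tau=\|\mathcal G+\tau m_\Delta\|^2-\sigma^2\mu_D$ be the local limit found by LZ.

**Theorem 5.2.** *Under $H_{1,n}$ and Assumption 3.2,*
$$\mathbb P(S_n>\widehat Q_{1-\alpha})\to\mathbb P(\mathcal L_{\tau\sqrt{1-\kappa}}>Q_{1-\alpha}).$$

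A sieve of size $\kappa n$ thus costs the same as discarding $\kappa n$ observations, and a sieve of size $o(n)$ costs nothing. The range $\kappa<1$ cannot be enlarged for tests based on the residuals.

**Proposition 5.1.** *Suppose $\varepsilon\sim N(0,\sigma^2)$ is independent of $W$, $P$ is a function of the $Z_i$, and $\operatorname{rank}(P)/n\to^p1$. Then the total variation distance between the laws of $(W_1,\dots,W_n,\widehat e)$ under $H_{1,n}$ and under $\tau=0$ tends to zero.*

## 6 Discussion and Conclusions

With a different centering and bootstrap, the sieve MDD test is valid under heteroskedasticity, in any dimension of $X$, and with proportionally many basis functions. It still uses one least squares fit and no sample splitting.

Some questions remain open. The sieve may depend on $Z_1,\dots,Z_n$ but not on the responses, so cross-validated choices of $p$ are not covered. Our power results require bounded departures from the null, whereas LZ allow square-integrable ones. We have also not studied the procedure numerically, and the choices of $J$ and of the truncation level $1/\log n$ may need tuning in small samples.

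## References

Anatolyev, S. and Sølvsten, M. (2023). Testing many restrictions under heteroskedasticity. *J. Econometrics* 236.

Bickel, P. J. and Freedman, D. A. (1983). Bootstrapping regression models with many parameters. In *A Festschrift for Erich L. Lehmann*.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *JASA* 113.

Chao, J. C., Swanson, N. R. and Woutersen, T. (2023). Jackknife estimation of a cluster-sample IV regression model with many weak instruments. *J. Econometrics* 235.

Delgado, M. A. and González-Manteiga, W. (2001). Significance testing in nonparametric regression based on the bootstrap. *Ann. Statist.* 29.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *J. Multivariate Anal.* 50.

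Escanciano, J. C. (2026). Locally robust kernel specification tests for conditional moment restrictions. arXiv:2607.24382.

Fan, Y. and Li, Q. (1996). Consistent model specification tests: omitted variables and semiparametric functional forms. *Econometrica* 64.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14.

Jochmans, K. (2022). Heteroscedasticity-robust inference in linear regression models with many covariates. *JASA* 117.

Kline, P., Saggio, R. and Sølvsten, M. (2020). Leave-out estimation of variance components. *Econometrica* 88.

Lee, C. E. and Zhang, X. (2026). Testing conditional mean independence. arXiv:2611.16227.

Li, Q., Hsiao, C. and Zinn, J. (2003). Consistent specification tests for semiparametric/nonparametric models based on series estimation methods. *J. Econometrics* 112.

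Lim, D., Wang, W. and Zhang, Y. (2026). A dimension-agnostic bootstrap Anderson–Rubin test for instrumental variable regressions. arXiv:2412.01603, version of September 2026.

Lundborg, A. R., Kim, I., Shah, R. D. and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. *Ann. Statist.* 52.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. *JASA* 65.

Shao, X. and Zhang, J. (2014). Martingale difference correlation and its use in high-dimensional variable screening. *JASA* 109.

Székely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. *Ann. Statist.* 42.

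Wang, P. (2026). Two-sample Behrens–Fisher problems for high-dimensional data: noncentral normal-reference inference. arXiv:2611.14598.

Zhang, X. (2026). U-centering as subset ANOVA: edge regression and higher-order theory. arXiv:2608.01364.

Zhang, Y., Huang, L., Yang, Y. and Shao, X. (2025). Testing conditional mean independence using generative neural networks. arXiv:2501.17345.

## Appendix A: Technical Proofs

We use three tools.

- **(T1)** (Mossel, O'Donnell and Oleszkiewicz, 2010, Theorem 2.1.) Let $x_i$ be independent, with mean zero, variance one and $\mathbb E|x_i|^3\le C$. Let $B$ be symmetric with zero diagonal and $\|B\|_F=1$. The Kolmogorov distance between $x^\top Bx$ and its standard Gaussian counterpart is at most $C'(\max_i\|B_i\|^2)^{1/16}$.
- **(T2)** (Carbery and Wright, 2001, Theorem 8.) A nonzero polynomial $U$ of degree at most two in Gaussian variables satisfies $\mathbb P\{|U|\le x(\mathbb EU^2)^{1/2}\}\le C\sqrt x$.
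- **(T3)** Under (C1), direct expansion gives $\operatorname{var}_W(\varepsilon^\top B\varepsilon)\le C\|B\|_F^2$ and $\mathbb E_W(b^\top\varepsilon)^4\le C\|b\|^4$ for all $B,b$ that are functions of the covariates.

### A.1 Proofs for the null distributions and the bootstrap

We begin with four lemmas. For $V\ge\|\lambda\|^2$, let $F_{\lambda,V}$ be the distribution function of $\sum_j\lambda_j(G_j^2-1)+\{2(V-\|\lambda\|^2)\}^{1/2}G_0$.

**Lemma A.1.** *If $V,V'\in[c,C]$ and $d=\|\lambda-\lambda'\|_\infty+|V-V'|$, then $\sup_t|F_{\lambda,V}(t)-F_{\lambda',V'}(t)|\le C'd^{1/7}$.*

*Proof.* Assume $0<d\le1$. The logarithm of the characteristic function is $-Vt^2+\sum_j\chi(2t\lambda_j)$, where
$$\chi(x)=-\tfrac12\log(1-\mathrm ix)-\tfrac12\mathrm ix+\tfrac14x^2,\qquad|\chi'(x)|\le x^2/2.$$
The two characteristic functions therefore differ by at most $Cd(t^2+|t|^3)$. Convolve both laws with $N(0,x^2)$, where $x\le1$. By Fourier inversion, the smoothed distribution functions differ by at most $Cd/x^3$. By (T2), smoothing changes each of them by at most $C\sqrt x$. Take $x=d^{2/7}$. ∎

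**Lemma A.2.** *In the setting of Theorem 4.3, scale $M$ so that $M/n=\bar M$, and let $V=\|\lambda\|^2=\sum_{i,j}\bar M_{ij}^2\sigma_i^2\sigma_j^2$. Then $\rho\ge1/(2\sqrt n)$, $\max_iw_i\le2\rho$, and*
$$\mathbb E_W|\widehat V-V|+\mathbb E_W\|R^\top(\widehat D-D)R\|_F^2\le C\{\omega+(\sqrt\rho+\beta_2+\beta_2^2)/\pi_*^2\}.$$

*Proof.* *Step 1: the weights.* Write $B=\bar M\circ\bar M=B'+B''$, where $B'$ keeps the entries that are at most $1/n$. Then
$$\rho^2=n\|B'\|_F^2+\sum_{i,j}B''_{ij}.$$
Hence $w_i\le\sqrt n\|B'\|_F+\rho^2\le2\rho$, and $B'$ has nuclear norm at most $\rho$. One of $B',B''$ has entries summing to at least $1/2$, which gives $\rho^2\ge1/(4n)$. With $\|y\|_w^2=\sum_iw_iy_i^2$, the Cauchy–Schwarz inequality gives $|y^\top By'|\le\|y\|_w\|y'\|_w$.

*Step 2: the variance estimates.* Decompose $\widehat\sigma_i^2=x_i+\delta_i+\zeta_i$, where
$$x_i=\frac{\pi_i\sigma_i^2}{\bar\pi_i},\qquad\delta_i=\frac{(g_i-\bar g+\varepsilon_i)(\Pi\varepsilon)_i-\pi_i\sigma_i^2}{\bar\pi_i},\qquad\zeta_i=\frac{(Y_i-\bar Y)(\Pi g)_i-\bar\varepsilon(\Pi\varepsilon)_i}{\bar\pi_i}.$$
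All three vanish if $\pi_i=0$. The vector $\delta$ has conditional mean zero. Applying (T3) to $b^\top\delta$ and to $\zeta_i$, and using $n^{-1/2}\le2\rho$, we get
$$\mathbb E_W\delta\delta^\top\preceq C\pi_*^{-2}I,\qquad\mathbb E_W\|\zeta\|_w^2\le C(\beta_2^2+\rho^2)/\pi_*^2.\tag{3}$$
Also $0\le x_i\le\sigma_i^2$, and $x_i=\sigma_i^2$ unless $\pi_i<1/\log n$.

*Step 3: the total variance.* Truncation at zero only brings $\widehat V$ closer to $V$. Before truncation it equals
$$x^\top Bx+2x^\top B\delta+\delta^\top B\delta+\zeta^\top B(2x+2\delta+\zeta).$$
The first term is within $C\omega$ of $V$. Since $\|Bx\|^2\le C\sum_iw_i^2\le C\rho$, the second has mean absolute value at most $C\sqrt\rho/\pi_*$. For the third, diagonalize $B'$ and bound $B''$ entrywise. By (3),
$$\mathbb E_W|\delta^\top B'\delta|\le C\rho/\pi_*^2,\qquad\mathbb E_W|\delta^\top B''\delta|\le C\rho^2/\pi_*^2.$$
The last term has mean absolute value at most $C(\beta_2+\rho)(1+\beta_2)/\pi_*^2$, by Step 1 and (3).

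*Step 4: the leading block.* We have $\|R^\top\operatorname{diag}(y)R\|_F^2=y^\top B^Ry$, where $B^R=(RR^\top)\circ(RR^\top)$ is positive semidefinite with nonnegative entries. Its $i$th row sum is $\sum_{j\le J}\vartheta_j^2o_{ji}^2\le w_i$, so $y^\top B^Ry\le\|y\|_w^2$. This handles $y=\zeta$ and $y=(x_i-\sigma_i^2)_i$. For $y=\delta$, use (3) and
$$\operatorname{tr}B^R=\sum_i\Big(\sum_{j\le J}|\vartheta_j|o_{ji}^2\Big)^2\le\sum_iw_i\sum_{j\le J}o_{ji}^2\le2\rho J\le4\sqrt\rho.\qquad∎$$

From now on let $r=\Pi f$, and drop the subscript $n$ from $a,b,v,\nu,\gamma$. Let $K$ have off-diagonal entries $k_{ij}$ and zero diagonal. Put $H_{ij}=\langle h_i,\widetilde m_j\rangle$ and $M^0=\Pi K\Pi$. Under Assumption 3.1 we work on the event $\{\gamma\le1\}$, which depends only on the $Z_i$ and has probability tending to one.

**Lemma A.3.** *Under Assumption 3.1:*

*(a) $M=\mathcal P(K+H+H^\top+L)$ and $\mathbb E_Z\|M-M^0\|_F^2\le Cn^2v^2(b^2+1/n)$;*

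*(b) $\mathbb E_Z\|M\|_F^2\le Cn^2v^2$, and $\|M\|_F\ge cnv$ with probability tending to one;*

*(c) $\rho=O_p(\gamma)$ and $\omega=O_p(\gamma^2+1/\log n)$;*

*(d) $\mathbb E_Z\{\|Mr\|^2+\sum_ir_i^2\|M_i\|^2+(r^\top Mr)^2\}\le Cn^2v^2\gamma^2$.*

*Proof.* Given the $Z_i$, the $h_i$ are independent and centered. Condition (C2) with $z=z'$ shows that their covariance operators $\Sigma_i$ have Hilbert–Schmidt norm at most $v$. For any matrix $B$ that is a function of the $Z_i$,
$$\mathbb E_Z\langle K,B\rangle^2\le2v^2\|B\|_F^2,\qquad\mathbb E_Z\langle K,B\rangle^4\le C\nu v^4\|B\|_F^4.\tag{4}$$
The first bound holds because the $k_{ij}$, $i<j$, are uncorrelated. For the second, Burkholder's and Minkowski's inequalities give $\|\sum_jU_j\|_4^2\le C\sum_j\|U_j\|_4^2$ for martingale differences. Apply this to $U_j=\sum_{i<j}(B_{ij}+B_{ji})k_{ij}$, and again to the sum defining each $U_j$. Similarly,
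$$\mathbb E_Z\langle H,B\rangle^2\le v\operatorname{tr}(BLB^\top)\le nv^2b^2\|B\|_F^2,\qquad\mathbb E_Z\|H\|_F^2=\sum_i\Big\langle\Sigma_i,\sum_j\widetilde m_j\otimes\widetilde m_j\Big\rangle\le n^2v^2b^2.\tag{5}$$
Since $M^0_{ij}=\langle K,\Pi\iota_i\iota_j^\top\Pi\rangle$, (4) gives
$$\mathbb E_Z(M^0_{ij})^2\le2\pi_i\pi_jv^2,\qquad\mathbb E_Z(M^0_{ij})^4\le C\nu v^4.\tag{6}$$

(a) We have $t_i=\sum_j\Pi_{ij}(h_j+\widetilde m_j)$, so
$$N=\Pi\{K+\operatorname{diag}(k_{ii})+H+H^\top+L\}\Pi.\tag{7}$$
The map $\mathcal P$ annihilates diagonal matrices and satisfies $\mathcal P(\Pi B\Pi)=\mathcal P(B)$. This proves the identity. Next, $M^0-\mathcal P(K)$ is the projection of $K$ onto $\mathbb D$. That space has dimension at most $n$ and depends only on the $Z_i$. Applying (4) to an orthonormal basis of it gives $\mathbb E_Z\|M^0-\mathcal P(K)\|_F^2\le2nv^2$. The remaining terms are bounded by (5) and $\|L\|_F=nvb^2$.

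(b) The upper bound follows from (a) and (6). Let $U=\|M^0\|_F^2=\langle K,M^0\rangle$. By (C2) and (C3),
$$\mathbb E_ZU=\sum_{i\ne j}(\pi_i\pi_j+\Pi_{ij}^2)\,\mathbb E_Zk_{ij}^2\ge\frac{v^2}{C_0}\Big(\frac{n^2}{C_0^2}-n\Big).$$
Let $U^{(i)}$ be $U$ computed with row and column $i$ of $K$ set to zero. It does not involve $X_i$, and $|U-U^{(i)}|\le4\|M^0_i\|\|K_i\|+2\|K_i\|^2$. The Efron–Stein inequality and (6) yield
$$\operatorname{var}_ZU\le\sum_i\mathbb E_Z(U-U^{(i)})^2\le Cn^3\nu v^4=o(n^4v^4).$$
Chebyshev's inequality and (a) give the lower bound.

(c) For real $x,y$, considering the cases $|y|\ge|x-y|$ and $|y|<|x-y|$ shows that
$$x^2\min(1,nx^2)\le16ny^4+4(x-y)^2.\tag{8}$$
Take $x=\bar M_{ij}$ and $y=M^0_{ij}/\|M\|_F$. By (a), (b) and (6), $\rho^2=O_p(\nu/n+b^2)$. For $\omega$, use $\|M_i\|^2\le2\|M^0_i\|^2+2\|M_i-M^0_i\|^2$ and $\mathbb E_Z\|M^0_i\|^2\le2n\pi_iv^2$.

(d) By (4) and (6), the first two terms with $M^0$ in place of $M$ have expectation at most $Cnv^2\|r\|^2=Cn^2v^2a^2$. With $M-M^0$ in place of $M$, each is at most $\|r\|^2\|M-M^0\|_F^2$, which has expectation at most $Cn^2v^2(na^2b^2+a^2)$. Finally,
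$$r^\top Mr=\langle K+2H+L,\mathcal P(rr^\top)\rangle,\qquad\|\mathcal P(rr^\top)\|_F\le na^2.$$
By (4) and (5), its conditional $L^2$ norm is at most $Cna^2(v+\sqrt n\,vb+nvb^2)\le Cnv\gamma^2$. ∎

**Lemma A.4.** *Under $H_{1,n}$ and Assumption 3.2, the law of $T_n$ given the covariates converges in probability to that of $(1-\kappa)\mathcal L_{\tau\sqrt{1-\kappa}}$. Moreover, $S_n=T_n+(1-\kappa)c_\infty+o_p(1)$.*

*Proof.* Here $v\asymp1$ and the $h_i$ are bounded. Write $t_i=\widetilde h_i+\widetilde m_i$, where $\widetilde h_i=\sum_j\Pi_{ij}h_j$ satisfies $\mathbb E_Z\|\widetilde h_i\|^4\le C$. If $\mathcal Q_l$ projects onto the first $l$ vectors of an orthonormal basis, then
$$\frac1n\sum_i\|\widetilde m_i\|^2\le\sqrt l\,vb^2+\frac1n\sum_i\|(I-\mathcal Q_l)m(Z_i)\|^2.$$
Letting $n$ and then $l$ grow shows that the left side is $o_p(1)$. In particular, $\max_i\|t_i\|^2=o_p(n)$.

In each of the sums $n^{-1}\sum_{i,j}\Pi_{ij}h_i\otimes h_j$, $n^{-1}\sum_{i,j}\Pi_{ij}k_{ij}$ and $n^{-1}\sum_{i,j}\Pi_{ij}\Delta(W_i)h_j$, the off-diagonal part has conditional mean square $O(1/n)$. The diagonal parts converge by balance and the law of large numbers. Hence
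$$\frac1n\sum_it_i\otimes t_i\to^p(1-\kappa)\Sigma_\infty,\qquad\frac1n\sum_i\Delta(W_i)t_i\to^p(1-\kappa)m_\Delta,\tag{9}$$
where the operators converge in Hilbert–Schmidt norm and their traces converge.

Given the covariates, Lindeberg's theorem applies to any finite set of coordinates of $n^{-1/2}\sum_i\varepsilon_it_i$. Convergence of the traces makes the remaining coordinates uniformly small in mean square. So this sum converges in law to $\sqrt{1-\kappa}\,\mathcal G$. The contribution of $f$ is negligible, because
$$\frac1n\Big\|\sum_if_it_i\Big\|^2\le\frac2n\Big\|\sum_ir_ih_i\Big\|^2+\frac2nr^\top Lr=O_p(a^2+na^2b^2).$$
Thus $n^{-1/2}\sum_iY_it_i$ converges in law to $\sqrt{1-\kappa}\,\mathcal G+(1-\kappa)\tau m_\Delta$.

Since $\|\widehat e-\Pi\varepsilon\|^2=o_p(n)$, (T3) and balance give, for bounded $x_i$ that are functions of the covariates,
$$\frac1n\sum_ix_i\widehat e_i^{\,2}=\frac1n\sum_ix_i(\Pi\varepsilon)_i^2+o_p(1)=\frac{(1-\kappa)\sigma^2}n\sum_ix_i+o_p(1).\tag{10}$$
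Taking $x_i=d_i$ in (1) proves the first claim.

For the second, put $y=Y-f$. By Lemma A.3(d) and the bound above, replacing $Y$ by $y$ changes $Y^\top MY/n$ and $Y^\top NY/n$ by $o_p(1)$. By (5), (7) and Lemma A.3(a), $\|N-M\|_F=o_p(n)$. Since $\|y-\varepsilon\|\le C$ and $\operatorname{tr}M=0$, (T3) and (9) give
$$y^\top(N-M)y/n=\sigma^2\operatorname{tr}(N)/n+o_p(1)\to^p(1-\kappa)\sigma^2\operatorname{tr}\Sigma_\infty.$$
Compare this with $T_n=Y^\top NY/n-(1-\kappa)\sigma^2\mu_D+o_p(1)$. ∎

We prove Theorem 4.3 first, since the other results use it.

**Proof of Theorem 4.3.** The statements are unchanged by scaling $M$, so take $M/n=\bar M$. Then $V\in[c,C]$.

(i) Since $\sum_j\lambda_j=0$, $F_n$ is the law of $\varepsilon^\top\bar M\varepsilon$ for Gaussian errors. By (T1) and $w_i\le2\rho$, its law for the actual errors is within $C\rho^{1/16}$ of $F_n$. Also
$$\mathbb E_W(S_n-\varepsilon^\top\bar M\varepsilon)^2\le C\beta_1^2.$$
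By Markov's inequality and (T2), this perturbation adds at most $C(\beta_1^2/x^2+\sqrt x)$ for any $x>0$. Take $x=\beta_1^{4/5}$.

(ii) We may assume that $\mathcal E$ is below a small constant. Let $\Omega=R^\top DR$. By Lemma A.2, with probability at least $1-C\mathcal E^{1/2}$,
$$|\widehat V-V|\le\mathcal E^{1/2},\qquad\|\widehat\Omega-\Omega\|_F\le\|R^\top(\widehat D-D)R\|_F\le\mathcal E^{1/4}.$$
On this event, $\|\widehat\Omega^{1/2}-\Omega^{1/2}\|_{\rm op}\le\|\widehat\Omega-\Omega\|_{\rm op}^{1/2}\le\mathcal E^{1/8}$.

The matrices $\Omega^{1/2}\Lambda\Omega^{1/2}$ and $D^{1/2}R\Lambda R^\top D^{1/2}$ have the same nonzero eigenvalues, and $\|\bar M-R\Lambda R^\top\|_{\rm op}\le J^{-1/2}\le\mathcal E^{1/2}$. Pad $\widetilde\lambda$ with zeros to length $n$, and order $\widetilde\lambda$ and $\lambda$ decreasingly. Two applications of Weyl's inequality give
$$\|\widetilde\lambda-\lambda\|_\infty\le x:=C\mathcal E^{1/8},$$
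where we take $C\ge1$, so that $|\widehat V-V|\le x^2$.

Thresholding $\widetilde\lambda$ at level $2x$ leaves entries of size at most $(|\lambda_j|-x)_+$. Their sum of squares is either zero or at most $V-x^2\le\widehat V$. Hence $\ell\le2x$ and $\|\widehat\lambda-\lambda\|_\infty\le3x$. Lemma A.1, applied to $F_{\widehat\lambda,\widehat V}$ and $F_n=F_{\lambda,V}$, proves (ii).

(iii) On the event in (ii), $\widehat Q_{1-\alpha}$ lies between the quantiles of $F_n$ of orders $1-\alpha\pm C\mathcal E^{1/56}$. These are functions of the covariates, and $F_n$ is continuous. Apply (i) to each, and note that $\rho\le\mathcal E^2$. ∎

**Proof of Theorems 3.1 and 4.2.** By Theorem 4.3, the distributional claims follow if $\mathbb P(M\ne0)\to1$ and $\mathcal E+\beta_1\to^p0$.

Under $H_0$ we have $\Pi g=r$. If Assumption 3.1 holds, Lemma A.3 gives $\mathbb P(M\ne0)\to1$, $\rho+\beta_1+\beta_2=O_p(\gamma)$ and $\omega=o_p(1)$. So $\mathcal E=O_p(\sqrt\gamma/\pi_*^2)+o_p(1)=o_p(1)$ by (C4).

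Now assume (B1)–(B4). Then $f$ is bounded, so (C1) holds, and $\|r\|\to0$, so $\beta_1+\beta_2\to0$. In the proofs of their Lemma A.4 and Theorem 3.2, LZ show that
$$\max_iP_{ii}\to^p0,\qquad\frac1n\sum_i\|t_i-h_\infty(W_i)\|^2\to^p0,\qquad T_n=\frac{\varepsilon^\top N\varepsilon}n-\sigma^2\mu_D+o_p(1).$$
Thus $\omega=0$ and $\pi_*\ge1/2$ with probability tending to one.

Let $N^0$ be the Gram matrix of the vectors $h_\infty(W_i)\mathbf 1\{\|h_\infty(W_i)\|\le\log n\}$. Then $|N^0_{ij}|\le\log^2n$, $\|N-N^0\|_F=o_p(n)$ and $\|N^0\|_F/n\to^p\|\Sigma_\infty\|_{\rm HS}>0$. Moreover,
$$\Pi\circ\Pi=I-2\operatorname{diag}(P_{ii})+P\circ P\succeq I/2$$
with probability tending to one. On that event (2) gives $\|N-M\|_F^2\le2\sum_iN_{ii}^2=o_p(n^2)$. Hence $\|M\|_F/n$ has a positive limit, and (8) with $y=N^0_{ij}/\|M\|_F$ shows that $\rho\to^p0$.

Finally, (T3) gives $S_n=\varepsilon^\top N\varepsilon/n-\sigma^2\operatorname{tr}\Sigma_\infty+o_p(1)=T_n+c_\infty+o_p(1)$. ∎

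**Proof of Theorem 3.2.** Take $\tau=0$ in Lemma A.4. ∎

**Proof of Theorem 4.1.** Given the sample, the bootstrap score $n^{-1/2}\sum_i\widehat e_iG_it_i$ is Gaussian with covariance $n^{-1}\sum_i\widehat e_i^{\,2}\,t_i\otimes t_i$. Since $\|\widetilde m_i\|^2\le\|L\|_F$,
$$\frac1n\sum_ir_i^2\|t_i\|^2=O_p(a^2+na^2b^2).$$
Replacing $\widehat e$ by $\Pi\varepsilon$ therefore changes the covariance by $o_p(1)$ in trace norm.

The resulting operator has conditional mean $\sigma^2n^{-1}\sum_i\pi_it_i\otimes t_i$ given the covariates. By (T3), its variance in Hilbert–Schmidt norm and the variance of its trace are at most $Cn^{-2}\sum_i\|t_i\|^4=o_p(1)$. Balance and the bounds on $\widetilde h_i$ and $\widetilde m_i$ give $n^{-1}\sum_i|\pi_i-(1-\kappa)|\|t_i\|^2\to^p0$. By (9), the covariance tends to $(1-\kappa)^2\sigma^2\Sigma_\infty$, together with its trace. So the score converges in law to $(1-\kappa)\mathcal G$.

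The second term in (1) becomes $(n-3)^{-1}\sum_{i,j}B_{ij}\widehat e_i\widehat e_jG_iG_j$, where $B=\Pi\operatorname{diag}(d_i)\Pi$ has bounded operator norm. We may again replace $\widehat e$ by $\Pi\varepsilon$. The bootstrap variance is then at most $Cn^{-2}\sum_i(\Pi\varepsilon)_i^4=o_p(1)$. By (10), the bootstrap mean is
$$(1-\kappa)\sigma^2\frac1n\sum_i\pi_id_i+o_p(1)\to^p(1-\kappa)^2\sigma^2\mu_D.$$
This gives the limit of $T_n^*$. Its quantile tends to $(1-\kappa)^2Q_{1-\alpha}$, and Theorem 3.2 gives the rejection probability. ∎

**Proof of Proposition 3.1.** Divide $W$ by $\sqrt{\operatorname{tr}\Gamma}$, keeping $z,z'$ as labels. This divides $k_{12}$ and $\|m(z)-m(z')\|^2$ by the same factor, so we may take $\operatorname{tr}\Gamma=1$. Given $z,z'$,
$$A_{12}=\|\delta+U\|,\qquad U=(\Gamma^{1/2}(\xi-\xi'),0),\qquad\|\delta\|^2\le C_1\|\Gamma\|_F\|z-z'\|^2\le C,$$
where $\delta$ is nonrandom and $\xi,\xi'$ are independent standard normal vectors. Also
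$$\|m(z)-m(z')\|^2=2\mathbb E\|\delta+U\|-2\mathbb E\|U\|.\tag{11}$$

*Lower bound.* Use $\|w\|=\sqrt{\pi/2}\,\mathbb E|\zeta^\top w|$, where $\zeta=(\zeta_X,\zeta_Z)$ is standard normal. Gaussian integration by parts in $\xi$ and $\xi'$ gives
$$\mathbb E[k_{12}\,\xi\xi'^\top]=\sqrt{2\pi}\,\Gamma^{1/2}\,\mathbb E[\varphi_\zeta\,\zeta_X\zeta_X^\top]\,\Gamma^{1/2},$$
where $\varphi_\zeta$ is the $N(\zeta^\top\delta,2\zeta_X^\top\Gamma\zeta_X)$ density at zero. By Markov's inequality and (T2), $\varphi_\zeta\ge c$ on an event of probability at least $1/2$. For every unit vector $x$, the integral of $(x^\top\zeta_X)^2$ over such an event is at least $c$. The displayed matrix therefore dominates $c\Gamma$. The products $\xi_i\xi'_j$ are orthonormal, so Bessel's inequality gives $\mathbb Ek_{12}^2\ge c\|\Gamma\|_F^2$.

*Upper bounds.* If $\|\Gamma\|_{\rm op}\ge1/10$, then $\|\Gamma\|_F\asymp1$. It suffices to note that $\mathbb Ek_{12}^4\le4^4\,\mathbb EA_{12}^4\le C$ and that (11) is at most $2\|\delta\|$.

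Suppose instead that $\|\Gamma\|_{\rm op}<1/10$. For every $\delta$,
$$\mathbb Ee^{-t\|\delta+U\|^2}\le\det(I+4t\Gamma)^{-1/2}\le(1+2t/5)^{-5}.$$
Integrating against $t\,dt$ gives $\mathbb E\|\delta+U\|^{-4}\le C$. The mixed derivative $\nabla_\xi\nabla_{\xi'}A_{12}$ has Frobenius norm at most $\|\Gamma\|_F/A_{12}$. Theorem 2.2 of Pisier (1986) states that, for smooth $\phi$ and an independent copy $\widetilde\xi$ of $\xi$,
$$\mathbb E\{\phi(\xi)-\mathbb E\phi(\xi)\}^4\le(\pi/2)^4\,\mathbb E\{\widetilde\xi^\top\nabla\phi(\xi)\}^4.$$
Apply it in $\xi$ and then in $\xi'$ to the doubly centered version of $(A_{12}^2+x)^{1/2}$, and let $x\downarrow0$. This gives $\mathbb Ek_{12}^4\le C\|\Gamma\|_F^4$.

Finally, $2\|\delta+U\|\le\|U\|+\|\delta+U\|^2/\|U\|$ and $U$ is symmetric. So (11) is at most $\|\delta\|^2\,\mathbb E\|U\|^{-1}\le C\|\Gamma\|_F\|z-z'\|$. ∎

### A.2 Proofs for the results under the alternatives

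**Proof of Theorem 5.1.** Condition on the $Z_i$, and let $\mathbb E_i$ integrate out $(X_i,Y_i)$. Put $u=Y-f$. Then $\mathbb E_iu_i=0$, $\mathbb E_Wu_i^2\le C$ and $\mathbb E_i[u_ih_i]=\mu_i$, so $\|\mu_i\|^2\le Cv$. We have
$$nS_n=u^\top Mu+2u^\top Mr+r^\top Mr,$$
and the last term is $o_p(nv)$ by Lemma A.3(d).

We use the following fact. Let $U_{\mathcal I}$ be indexed by the singletons, or by the pairs, $\mathcal I\subset\{1,\dots,n\}$. Suppose that $\mathbb E_iU_{\mathcal I}=0$ for $i\in\mathcal I$, and that each $U_{\mathcal I}$ is a sum of functions of at most four observations. Each Hoeffding component of $\sum U_{\mathcal I}$ then receives at most six contributions, so
$$\mathbb E_Z\Big(\sum U_{\mathcal I}\Big)^2\le6\sum\mathbb E_ZU_{\mathcal I}^2.\tag{12}$$

By Lemma A.3(a), $\mathbb E_i[u_iM]=\mathcal P(K^i)$. Here $K^i$ has entries $\langle\mu_i,h_j+\widetilde m_j\rangle$ at $(i,j)$ and $(j,i)$ for $j\ne i$, and zeros elsewhere. It satisfies
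$$\mathbb E_Z\|K^i\|_F^2\le2\|\mu_i\|^2(nv+\|L\|_{\rm op})\le Cnv\|\mu_i\|^2.$$

*The quadratic term.* Apply to each summand $u_iu_jM_{ij}$ the identity
$$1=(1-\mathbb E_i)(1-\mathbb E_j)+(1-\mathbb E_j)\mathbb E_i+(1-\mathbb E_i)\mathbb E_j+\mathbb E_i\mathbb E_j.$$
By (12), the first resulting sum has second moment at most $C\,\mathbb E_Z\|M\|_F^2\le Cn^2v^2$. The next two sums are equal, and have second moment at most
$$C\sum_j\mathbb E_Z\Big\{\sum_{i\ne j}\mathcal P(K^i)_{ij}\Big\}^2\le Cn\sum_i\mathbb E_Z\|K^i\|_F^2\le Cn^3v\bar\theta_n.$$
The last sum is $\sum_{i\ne j}\langle\mu_i,\mu_j\rangle\|\mathcal P(E^{ij})\|_F^2$, where $E^{ij}=(\iota_i\iota_j^\top+\iota_j\iota_i^\top)/\sqrt2$. Now $\|\mathcal P(E^{ij})\|_F^2$ equals $\pi_i\pi_j+\Pi_{ij}^2$ minus the squared norm of the projection of $E^{ij}$ onto $\mathbb D$. These squared norms sum to at most $2n$, and $\sum_{i,j}\Pi_{ij}^2\le n$. The last sum is therefore $n^2\theta_n+O(nv)$.

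*The cross term.* Write
$$u^\top Mr=\sum_j(1-\mathbb E_j)\{u_j(Mr)_j\}+\sum_j\langle K^j,\mathcal P(\iota_jr^\top)\rangle.$$
The first sum is $O_p(nv\gamma)$ by (12) and Lemma A.3(d). The $j$th term of the second has conditional $L^2$ norm at most
$$2\|\mu_j\|\|r\|(v+\|L\|_{\rm op})^{1/2}\le C\|\mu_j\|\gamma\sqrt{nv}.$$
So the second sum is $O_p\{(n^3v\bar\theta_n)^{1/2}\}$. This proves the expansion. Under the additional conditions it gives $S_n=n\theta_n\{1+o_p(1)\}$.

*The critical value.* Given the $Z_i$, Hoeffding's inequality gives $\max_i|(\Pi\Delta_n)_i|=O_p(c_n\sqrt{\log n})$. Hence $\beta_2=O_p(\gamma+c_n\sqrt{\log n})$. Lemmas A.2 and A.3, (C4) and $\pi_*\ge1/\log n$ then yield $\widehat V=O_p\{v^2(1+c_n\log^3n)\}$. By Chebyshev's inequality, $\widehat Q_{1-\alpha}\le(2\widehat V/\alpha)^{1/2}=o_p(n\theta_n)$. ∎

**Proof of Theorem 5.2.** The local term has bounded Euclidean norm, so it changes $\beta_2$ by at most $C(\max_iw_i)^{1/2}\le C\sqrt\rho$. Thus $\mathcal E\to^p0$, and by Theorem 4.3(ii) the bootstrap law is within $o_p(1)$ of $F_n$.

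The function $F_n$ does not depend on $\tau$. By Theorem 3.1 and Lemma A.4 with $\tau=0$, it converges in probability to the law of $(1-\kappa)(\mathcal L_0+c_\infty)$. Hence $\widehat Q_{1-\alpha}\to^p(1-\kappa)(Q_{1-\alpha}+c_\infty)$.

By Lemma A.4, $S_n\to^D(1-\kappa)(\mathcal L_{\tau\sqrt{1-\kappa}}+c_\infty)$. This limit has no atoms, because it contains a nondegenerate squared normal variable as an independent summand. Slutsky's theorem completes the proof. ∎

**Proof of Proposition 5.1.** Given the covariates, $\widehat e\sim N(r+\tau n^{-1/2}\Pi\Delta,\sigma^2\Pi)$. The total variation distance is therefore at most $|\tau|\,\mathbb E\|\Pi\Delta\|/(\sigma\sqrt n)$. Given the $Z_i$, the $\Delta(W_i)$ are independent, centered and bounded. Hence $\mathbb E\|\Pi\Delta\|^2\le C\,\mathbb E\operatorname{tr}\Pi=o(n)$. ∎
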